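# GEOMETRIC MIXING AND SPECTRAL GAPS OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60J05 (60J22, 60F05, 47B65)
Keywords and phrases: Geometric ergodicity, Strong mixing, Spectral gap, Hybrid sampler.

**Abstract**

We prove that a stationary Markov chain is strongly mixing at a geometric rate if and only if its transition operator has a spectral gap in some lattice norm between $L^1$ and $L^\infty$. Neither irreducibility nor reversibility is assumed. Mixing at rate $\theta$ gives spectral radius at most $r$ for any $r>\sqrt\theta$, and the square root cannot be improved. Hoeffding and Berry–Esseen inequalities for bounded functions follow, with no logarithmic factors. We then determine the best rate of $V$-uniform ergodicity for chains on countably generated spaces. It lies between the $\beta$-mixing rate and its square root, and both ends are attained. For reversible chains it equals the best total variation rate valid from almost every starting point, and it is the larger of the $L^2$ rate and the decay rate of the singular part of $P^n$. For reversible hybrid samplers whose updates have densities, it is exactly the $L^2$ rate.

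## 1 Introduction

Much of the theory of Markov chain Monte Carlo rests on turning geometric convergence into a spectral gap. Roberts and Rosenthal (1997) sorted the definitions of geometric ergodicity into two families. One amounts to a gap on a weighted space $L^\infty_V$, and the other to a gap on $L^2(\pi)$. They proved that the first implies the second for reversible chains. For irreducible aperiodic chains the converse is due to Roberts and Tweedie (2001) in the reversible case and to Kontoyiannis and Meyn (2012) in general. The latter also showed that the two families differ without reversibility. Gallegos-Herrada, Ledvinka and Rosenthal (2024) collect the known equivalences.

Two questions remain. Is there one property of the chain behind both families, which makes sense without irreducibility or reversibility? And how much of the *rate* survives the passage from convergence to a gap? The classical route to $L^\infty_V$ (Nummelin and Tweedie, 1978; Nummelin and Tuominen, 1982; Meyn and Tweedie, 1993, Chapter 15) uses small sets and Kendall's renewal theorem. It needs irreducibility, and it does not bound the rate obtained in terms of the rate assumed.

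We first show (Theorem 2.1) that geometric strong mixing is equivalent to a spectral gap in some *lattice norm*, that is, a norm which is monotone in $|f|$. If the mixing coefficients are at most $C\theta^n$, then any rate $r>\sqrt\theta$ can be achieved, with constants depending only on $C$, $\theta$ and $r$. An entropy argument (Proposition 2.1) takes the place of renewal theory.

Hoeffding and Berry–Esseen inequalities for bounded functions follow for every such chain (Theorem 2.1 and Corollary 2.1). Inequalities of this kind were known for Harris chains (Bolthausen, 1982; Dedecker and Gouëzel, 2015) and under an $L^2$ gap (Hervé and Pène, 2010; Miasojedow, 2014). The classical bounds which assume only geometric strong mixing carry logarithmic factors (Tikhomirov, 1980; Merlevède, Peligrad and Rio, 2009).

We next identify the best $V$-uniform rate (Theorem 3.1). One consequence is that if the $\pi$-average of the total variation distance decays at rate $\theta$, then the chain is $V$-uniformly ergodic at any rate above $\sqrt\theta$, for a suitable $V$. The Appendix shows that these square roots are optimal. For reversible chains there is no loss, and we give an exact formula for the total variation rate from a point (Theorem 3.2). Equality of this rate with the $L^2$ rate was known under additional hypotheses, such as a countable state space or integrability of transition densities (see Chen, 2000). It is false in general.

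Finally (Section 4), we show that this equality does hold for all reversible Gibbs, Metropolis–Hastings and hybrid samplers whose updates have densities, with no integrability condition.

## 2 Equivalences of geometric mixing

Throughout, $P$ is a Markov kernel on a countably generated space $\mathcal X$, with stationary distribution $\pi$, and $(X_t)$ is the stationary chain. We write $\Pi f=\pi(f)$. The strong mixing coefficients (see Bradley, 2005) are
$$\alpha_n=\sup_{A,B}\big|\mathbf P(X_0\in A,\,X_n\in B)-\pi(A)\pi(B)\big|,\qquad n\ge0 .$$
Writing bounded real functions as integrals of indicators of their level sets gives
$$|\mathrm{Cov}(f(X_0),g(X_n))|\le\alpha_n\,(\sup f-\inf f)(\sup g-\inf g).\tag{1}$$

A *lattice norm* is a norm, with the value $\infty$ allowed, on $\pi$-a.e. classes of measurable functions, such that
$$|f|\le|g|\ \Rightarrow\ \|f\|\le\|g\|,\qquad \pi(|f|)\le\|f\|,\qquad \|1\|<\infty .$$
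Operator norms are denoted by the same symbol. The $L^p(\pi)$ norms are lattice norms. So is $\pi(V)\operatorname{ess\,sup}|f|/V$, when $V\ge1$ and $\pi(V)<\infty$.

Our main tool bounds the probability of a long stay in sets of small measure. Under an $L^2$ gap such a bound is the hitting property of expander walks (Ajtai, Komlós and Szemerédi, 1987). Here no gap is available yet.

**Proposition 2.1** *Let $C\ge1$, $0<\theta<1$ and $\sqrt\theta<r<1$. There is $\delta=\delta(C,\theta,r)>0$ such that, if $\alpha_n\le C\theta^n$ for all $n$, then*
$$\mathbf P(X_1\in A_1,\dots,X_N\in A_N)\le r^N\quad\text{whenever } N\ge1 \text{ and } \max_t\pi(A_t)\le\delta.\tag{2}$$

The idea is to condition on the event in (2). Its entropy cost can be counted once forwards in time and once backwards. We show that mixing forces the two counts together to grow at nearly $\log(1/\theta)$ per step. The last step is the covering argument from F. Riesz's proof of the maximal inequality.

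**Proof:**
Choose an integer $\ell$ with $e^6C\theta^\ell\le r^{2\ell}$, and put $b=-\log(C\theta^\ell)\ge6$. The kernel $P^\ell$ has mixing coefficients at most $e^{-bn}$, and $e^{-(b-6)/2}\le r^\ell$. We may keep only the $\lceil N/\ell\rceil$ constraints at times $1,1+\ell,\dots$. It therefore suffices to assume $\alpha_n\le e^{-bn}$, and to prove (2) with right side $e^{-(b-6)N/2}$.

Fix an integer $n_0\ge b$ with $\sum_{n\ge n_0}8bne^{-n}\le1/(2b)$, and set $\delta=e^{-bn_0}/(2b)$. Run the stationary chain over the times $-N,\dots,N$. Let $\Gamma$ be the event in (2), and write $\mathbf P(\Gamma)=e^{-H}$. We may assume that $H<bN/2$. Let $\mathbf Q=\mathbf P(\cdot\mid\Gamma)$, and define
$$M_t=\mathbf P(\Gamma\mid X_j,\ j\le t),\qquad M_t^*=\mathbf P(\Gamma\mid X_j,\ j\ge t),\qquad g_t(x)=e^H\,\mathbf P(\Gamma\mid X_t=x).$$
Then $M_t$ and $M_t^*$ are positive $\mathbf Q$-a.s., and $g_t\le e^H$ is the $\pi$-density of $X_t$ under $\mathbf Q$. For $-N<j\le N$ put
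$$\xi_j=\log_+\frac{M_j}{M_{j-1}},\qquad \eta_j=\log_+\frac{M^*_{j-1}}{M^*_j}.$$

*Step 1: the total cost.* Since $M_N=1$ on $\Gamma$, we have $\mathbf Q$-a.s.
$$\sum_j\xi_j=\log\frac1{M_{-N}}+\sum_j\log_+\frac{M_{j-1}}{M_j}.$$
On $\sigma(X_i,\,i\le j)$ the density of $\mathbf Q$ is $e^HM_j$. Hence $\mathbf E_{\mathbf Q}(1/M_{-N})\le e^H$ and $\mathbf E_{\mathbf Q}(M_{j-1}/M_j)\le1$. Jensen's inequality and $\log_+x\le x/2$ give $\mathbf E_{\mathbf Q}\sum_j\xi_j\le H+N$. The same argument applies backwards in time, so
$$\mathbf E_{\mathbf Q}\sum_j(\xi_j+\eta_j)\le2H+2N.\tag{3}$$

*Step 2: two changes of measure.* Fix $1\le t\le N$. For integers $w$ let $D_w=\{e^{w-1}<g_t\le e^w\}$, so that $\pi(D_w)\le e^{1-w}$. For integers $n_0\le n\le N+1$ and $1\le w\le bn$, let $B=\{g_{t-n}\le e^{bn-w}\}$, so that $\pi(B^c)\le e^{w-bn}$. Consider the events
$$F_{n,w}=\{X_{t-n}\in B,\ X_t\in D_w,\ M_t\le e^{w-n}M_{t-n}\},$$
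$$G_{n,w}=\{X_{t-n}\notin B,\ X_t\in D_w,\ M^*_{t-n}\le e^{bn-w-n}M^*_t\}.$$
The first depends only on times up to $t$. By the Markov property at time $t-n$, and then (1),
$$\begin{aligned}
\mathbf Q(F_{n,w})&=e^H\,\mathbf E[M_t;F_{n,w}]\le e^{w-n}e^H\,\mathbf E[M_{t-n};\,X_{t-n}\in B,\,X_t\in D_w]\\
&=e^{w-n}\,\mathbf E\big[(g_{t-n}\mathbf 1_B)(X_{t-n})\,\mathbf 1_{D_w}(X_t)\big]\\
&\le e^{w-n}\big(\pi(D_w)+e^{bn-w}\alpha_n\big)\le4e^{-n}.
\end{aligned}$$
The second depends only on times from $t-n$ on. By the Markov property at time $t$,
$$\begin{aligned}
\mathbf Q(G_{n,w})&=e^H\,\mathbf E[M^*_{t-n};G_{n,w}]\le e^{bn-w-n}\,\mathbf E\big[\mathbf 1_{B^c}(X_{t-n})\,(g_t\mathbf 1_{D_w})(X_t)\big]\\
&\le e^{bn-n}\big(\pi(B^c)\pi(D_w)+\alpha_n\big)\le4e^{-n}.
\end{aligned}$$
Also $g_t$ vanishes off $A_t$, so $\mathbf Q(g_t(X_t)\le e^{bn_0})\le e^{bn_0}\delta=1/(2b)$. Call $t$ *good* if $g_t(X_t)>e^{bn_0}$ and none of the events $F_{n,w}$, $G_{n,w}$ occurs. By the choice of $n_0$,
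$$\mathbf Q(t\text{ is good})\ge1-1/b.\tag{4}$$

*Step 3: every good time ends a costly interval.* Let $t$ be good, and let $w$ be the integer with $X_t\in D_w$. Then $bn_0\le w<H+1$. Let $n$ be the least integer such that
$$bn\ge w\qquad\text{and}\qquad g_{t-n}(X_{t-n})\le e^{bn-w}.$$
The integer $N+1$ qualifies, because $b(N+1)-w\ge H$. So $n_0\le n\le N+1$. Since $F_{n,w}$ does not occur,
$$\sum_{t-n<j\le t}\xi_j\ge w-n .$$
We claim also that
$$\sum_{t-n<j\le t}\eta_j\ge b(n-1)-w-n .$$
This is trivial if $b(n-1)<w$. Otherwise $n-1\ge n_0$, and minimality of $n$ gives $g_{t-n+1}(X_{t-n+1})>e^{b(n-1)-w}$. The claim then holds because $G_{n-1,w}$ does not occur. Adding, and using $n\ge b$, we obtain
$$\sum_{t-n<j\le t}(\xi_j+\eta_j)\ge(b-3)n .$$

*Step 4: covering.* Take the largest good time and its interval $(t-n,t]$, then the largest good time to the left of that interval, and so on. These intervals are disjoint and contain every good time. Hence $\sum_j(\xi_j+\eta_j)$ is at least $b-3$ times the number of good times. By (3) and (4),
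$$2H+2N\ge(b-3)(1-1/b)N\ge(b-4)N,$$
so $H\ge(b-6)N/2$. □

Below, $S_n=\sum_{t=1}^nh_t(X_t)$, where the $h_t$ are any measurable functions with $|h_t|\le1$ and $\pi(h_t)=0$.

**Theorem 2.1** *For any Markov kernel $P$ with stationary distribution $\pi$, the following are equivalent.*

*(i) There are $C\ge1$ and $0<\theta<1$ with $\alpha_n\le C\theta^n$ for all $n$.*

*(ii) $\alpha_n\to0$, and (2) holds for some $\delta>0$ and $0<r<1$.*

*(iii) There are a lattice norm and constants $K<\infty$, $0<r<1$ such that*
$$\|P^n-\Pi\|\le Kr^n,\qquad n\ge0.$$

*(iv) $\alpha_n\to0$, and there is $c>0$ such that, for all $n$ and all choices of the $h_t$,*
$$\mathbf P(S_n\ge u)\le e^{-cu^2/n},\qquad u>0 .$$

*Moreover, under (i), any $r\in(\sqrt\theta,1)$ can be achieved in (iii), with $\|1\|=1$ and $K=K(C,\theta,r)$. The constant $c$ can be chosen to depend only on $C$ and $\theta$.*

**Remark 2.1** *1. The lattice property gives (iii) its force. It makes multiplication by a bounded function a bounded operator, which is what the perturbation method of Nagaev (1957) requires.*

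*2. For $\phi$-irreducible aperiodic chains, (i) is geometric ergodicity, by Proposition 2.1 of Roberts and Rosenthal (1997). For reversible chains it is an $L^2$ gap. In general it is weaker than both. Consider the chain on $\{\pm1\}^{\mathbb N}$ which resamples each bit independently with probability $1/2$. It has an $L^2$ gap, but every $P^n(x,\cdot)$ is singular with respect to $\pi$. Its independent product with a geometrically ergodic chain having no $L^2$ gap satisfies (i), and has no gap on $L^2$ or on any $L_V^\infty$.*

**Proof:**
$(i)\Longrightarrow(ii)$: This is Proposition 2.1.

$(ii)\Longrightarrow(iii)$: Consider the measures
$$r^{-N}\,\mathbf P(X_0\in A_0,\dots,X_{N-1}\in A_{N-1},\,X_N\in\cdot\,),\qquad N\ge0,\quad\pi(A_t)\le\delta .$$
For $N=0$ this is $\pi$. All are absolutely continuous with respect to $\pi$, and by (2) they have mass at most 1. Let $\mathcal G$ be the set of signed measures $\nu$ such that $|\nu|$ is dominated by one of them. Define
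$$\|f\|=\sup_{\nu\in\mathcal G}|\nu|(|f|).$$
This is a lattice norm with $\|1\|=1$. When finite, it equals $\sup_{\nu\in\mathcal G}|\nu(f)|$. If $\nu\in\mathcal G$ and $\pi(A)\le\delta$, then $r^{-1}(\mathbf 1_A\nu)P\in\mathcal G$. Consequently $\|\mathbf 1_APf\|\le r\|f\|$.

If $\|f\|\le1$, the set $\{|Pf|>1/\delta\}$ has measure at most $\delta$. If $\nu\in\mathcal G$, so does the set $\{|d\nu/d\pi|>1/\delta\}$. Splitting $Pf$ and $\nu$ along these sets gives
$$Pf=rf'+\varphi,\qquad \nu P=r\nu'+\psi\pi,$$
with $\|f'\|\le1$, $\nu'\in\mathcal G$ and $|\varphi|,|\psi|\le1/\delta$.

Let $a_n=\|P^n-\Pi\|$ and $b_n=\sup_{|f|\le1}\|(P^n-\Pi)f\|$, so that $a_0,b_0\le2$. We have $P^{n+1}-\Pi=(P^n-\Pi)P=P(P^n-\Pi)$. The two splittings and (1) therefore give
$$a_{n+1}\le ra_n+b_n/\delta,\qquad b_{n+1}\le rb_n+4\alpha_n/\delta.\tag{5}$$
Since $\alpha_n\to0$, we get $b_n\to0$ and then $a_n\to0$. The sequence $a_n$ is submultiplicative, so it decays geometrically.

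Under (i) we may use any $r\in(\sqrt\theta,1)$ here, with $\delta=\delta(C,\theta,r)$. Then (5) gives $a_n\le K(n+1)r^n$ with $K=K(C,\theta,r)$. Starting from a slightly smaller $r$ removes the factor $n+1$.

$(iii)\Longrightarrow(i)$: We have $\alpha_n\le\sup_B\pi(|(P^n-\Pi)\mathbf 1_B|)\le\|1\|\,Kr^n$.

$(iii)\Longrightarrow(iv)$: We have just seen that $\alpha_n\to0$. Extend the norm to complex functions through $|f|$, and set $[f]=\sup_{k\ge0}r^{-k}\|(P^k-\Pi)f\|$. Then
$$\|f-\pi(f)\|\le[f]\le2K\|f\|,\qquad[Pf]\le r[f].$$
For complex $|z|\le1$, let $f_0=1$ and $f_{j+1}=P(e^{zh_{n-j}}f_j)$. Thus $\pi(f_n)=\mathbf Ee^{zS_n}$.

Suppose that $[f_j]\le|\pi(f_j)|\ne0$, as is true for $j=0$. The function $v=(e^{zh_{n-j}}-1)f_j$ satisfies $\|v\|\le2|z|(1+\|1\|)|\pi(f_j)|$. So there is $z_0\in(0,1]$, depending only on $K$, $r$ and $\|1\|$, such that
$$\max(|\pi(v)|,[v])\le\tfrac{1-r}2|\pi(f_j)|\qquad\text{for }|z|\le z_0 .$$
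Since $f_{j+1}=P(f_j+v)$, it follows that
$$[f_{j+1}]\le\tfrac{1+r}2|\pi(f_j)|\le|\pi(f_{j+1})|,\qquad\Big|\frac{\pi(f_{j+1})}{\pi(f_j)}-1\Big|\le\frac12 .$$
By induction this holds for all $j<n$. Summing the logarithms of the ratios shows that
$$\Lambda(z)=\log\mathbf Ee^{zS_n}\ \text{ is analytic, with }|\Lambda(z)|\le n,\text{ on }|z|<z_0.\tag{6}$$
As $\Lambda(0)=\Lambda'(0)=0$, the Schwarz lemma gives $|\Lambda(z)|\le n|z|^2/z_0^2$ there. For real $z\ge z_0$ the same bound follows from $|S_n|\le n$. The exponential Markov inequality now gives (iv), with $c=z_0^2/4$.

$(iv)\Longrightarrow(ii)$: Take $\delta=1/2$, $h_t=\mathbf 1_{A_t}-\pi(A_t)$ and $u=N/2$. □

The estimate (6) also gives the optimal order of error in the central limit theorem.

**Corollary 2.1** *Suppose that $\alpha_n\le C\theta^n$ with $\theta<1$, and that $\sigma_n^2=\mathrm{Var}(S_n)>0$. With $\Phi$ the standard normal distribution function,*
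$$\sup_x|\mathbf P(S_n\le\sigma_nx)-\Phi(x)|\le K(C,\theta)\,n/\sigma_n^3 .$$
*In particular, the error is $O(n^{-1/2})$ for a single bounded function with positive asymptotic variance.*

**Proof:**
By (6), $\sigma_n^2=\Lambda''(0)\le2n/z_0^2$. So $\Lambda(z)-\sigma_n^2z^2/2$ is bounded by $2n$ on $|z|<z_0$, and hence by $2n|z|^3/z_0^3$. Put $L=2n/(z_0\sigma_n)^3$ and $T=1/(4L)\le z_0\sigma_n/4$. For $|t|\le T$ we obtain
$$\Delta(t):=|\mathbf Ee^{itS_n/\sigma_n}-e^{-t^2/2}|\le L|t|^3e^{-t^2/4}.$$
Esseen's inequality (Feller, 1971, Section XVI.3) bounds the supremum by $\int_{-T}^T\Delta(t)|t|^{-1}dt+4/T$. This is at most a universal multiple of $L$. □

## 3 Rates of geometric ergodicity

Write $\|\mu\|_{\rm var}=\sup_A|\mu(A)|$ and $\|\mu\|_V=|\mu|(V)$. Let
$$d_n(x)=\|P^n(x,\cdot)-\pi\|_{\rm var},\qquad\beta_n=\pi(d_n).$$
The $\beta_n$ are the $\beta$-mixing coefficients. Let $s_n$ be the $\pi$-average of the mass of the part of $P^n(x,\cdot)$ which is singular with respect to $\pi$. Positive parts of bounded signed kernels are measurable (Roberts and Rosenthal, 1997, Proposition 4.1), and the Lebesgue decomposition gives
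$$s_n=\lim_{M\to\infty}\pi\big((P^n-M\Pi)^+1\big).\tag{7}$$

We compare the following rates, all of which lie in $[0,1]$.

- $\rho_\alpha$, $\rho_\beta$ and $\rho_s$ are the upper limits of $\alpha_n^{1/n}$, $\beta_n^{1/n}$ and $s_n^{1/n}$.
- $\rho_{\rm pt}$ is the infimum of the $r>0$ such that $\sup_nr^{-n}d_n(x)<\infty$ for $\pi$-a.e. $x$.
- $\rho_2$ is the spectral radius of $P-\Pi$ on $L^2(\pi)$.
- $\rho_L$ is the infimum of the $r>0$ such that $\sup_nr^{-n}\|P^n-\Pi\|<\infty$ in some lattice norm.
- $\rho_V$ is the infimum of the $r>0$ for which there are $K<\infty$ and $V:\mathcal X\to[1,\infty]$, with $\pi(V)<\infty$, such that
$$\|P^n(x,\cdot)-\pi\|_V\le KV(x)r^n,\qquad x\in\mathcal X,\ n\ge1.\tag{8}$$

If $r>\rho_\beta$ then $\sum_nr^{-n}d_n$ is integrable. With this observation, the definitions give
$$\max(\rho_\alpha,\rho_s,\rho_{\rm pt})\le\rho_\beta\le\rho_V,\qquad\rho_\alpha\le\rho_L\le\min(\rho_2,\rho_V).\tag{9}$$

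**Theorem 3.1** *For any Markov kernel on a countably generated space, with stationary distribution $\pi$,*
$$\rho_\alpha\le\rho_L\le\sqrt{\rho_\alpha}\qquad\text{and}\qquad\rho_V=\max(\rho_L,\rho_s).$$
*In particular $\rho_\beta\le\rho_V\le\sqrt{\rho_\beta}$. Moreover, if $\beta_n\le C\theta^n$ for all $n$, and $\sqrt\theta<r<1$, then (8) holds for some $V$ with $\pi(V)\le2$ and with $K=K(C,\theta,r)$.*

**Remark 3.1** *1. Proposition 5.1 shows that both square roots are optimal.*

*2. The last assertion is a converse to the drift method, with universal constants. Suppose that $\beta_{nT}\le2^{-n}$ for all $n$, and apply it to $P^T$. We obtain a universal integer $j$ and a function $V$ such that $P^{jT}V\le V/100+2$, and $d_{jT}\le1/20$ on $\{V\le10\}$.*

*3. For a fixed $V$, the role of absolutely continuous parts in the essential spectral radius on $L^\infty_V$ was studied by Hennion (2007). Here $V$ has to be constructed.*

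The proof uses the following lemma.

**Lemma 3.1** *Suppose that $\|P^n-\Pi\|\le Kr_0^n$ for $n\ge0$ in a lattice norm, and let $r_0<r<1$. Let $(R_n)_{n\ge0}$ be either the kernels $|P^n-\Pi|$, or the kernels $(P^n-M\Pi)^+$ for a fixed $M\ge0$. If $\pi(R_n1)\le Cr^n$ for $0\le n\le m$, then $\|R_m\|\le K'r^m$, where $K'$ depends only on $K,\|1\|,r_0,r$ and $C$.*

**Proof:**
Since $P\Pi=\Pi P=\Pi$, we have $R_{n+k}\le P^kR_n$ and $R_{n+k}\le R_nP^k$. Also $R_n\le P^n+\Pi$. Put
$$u_n=\sup\{\pi(R_nf):f\ge0,\ \|f\|\le1\},$$
so that $u_n\le\|R_n\|\le K+2\|1\|$. Choose $k\ge1$ with $Kr_0^k\le r^k/2$. Writing $P^k=(P^k-\Pi)+\Pi$ in the two kernel inequalities gives
$$\|R_{n+k}\|\le\tfrac12r^k\|R_n\|+\|1\|u_n,\qquad u_{n+k}\le\tfrac12r^ku_n+\pi(R_n1).$$
Divide by $r^{n+k}$. The second recursion bounds $r^{-n}u_n$ for $n\le m$ by a constant of the stated kind. The first then does the same for $r^{-n}\|R_n\|$. □

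**Proof of Theorem 3.1:**
The bounds on $\rho_L$ are contained in Theorem 2.1. By (9), the formula for $\rho_V$ follows from the next two inequalities, in each of which we may assume that the right side is below 1.

*$\rho_\beta\le\max(\rho_L,\rho_s)$:* Take $\max(\rho_L,\rho_s)<r_0<r<r_1<1$, a lattice norm as in Lemma 3.1, and $C\ge1$ with $s_n\le Cr^n$. For each $m$, (7) lets us choose $M$ such that $R_n=(P^n-M\Pi)^+$ has $\pi(R_n1)\le2Cr^n$ for all $n\le m$. The lemma gives $\|R_m\|\le K'r^m$, with $K'$ independent of $m$ and $M$. We can therefore fix $m$ and $M$ such that $R=R_m$ has $\|R\|\le r_1^m$.

Write $P^m=R+D$. Each $D(y,\cdot)$ has a $\pi$-density with values in $[0,M]$. Expanding according to the first factor $D$,
$$P^{mn}-\Pi=R^n(I-\Pi)+\sum_{j<n}R^jD\,\big(P^{m(n-1-j)}-\Pi\big).$$
By (1), $\|D(P^l-\Pi)(y,\cdot)\|_{\rm var}\le M\alpha_l$ for every $y$ and $l$. Hence
$$\beta_{mn}\le\pi(R^n1)+M\sum_{j<n}\pi(R^j1)\,\alpha_{m(n-1-j)}=O(nr_1^{mn}),$$
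because $\pi(R^j1)\le\|1\|r_1^{mj}$ and $\alpha_l=O(r_0^l)$. Since $\beta_n$ is nonincreasing, $\rho_\beta\le r_1$.

*$\rho_V\le\max(\rho_L,\rho_\beta)$:* Take $\max(\rho_L,\rho_\beta)<r_0<r<r_1<1$, and now let $R_n=|P^n-\Pi|$. Since $\pi(R_n1)=2\beta_n$, the lemma gives $\|R_n\|\le K'r^n$ for all $n$, in a suitable lattice norm. Choose $\epsilon>0$ with $\epsilon K'\sum_{n\ge1}(r/r_1)^n=1/2$, and define pointwise
$$G=\epsilon\sum_{n\ge1}r_1^{-n}R_n,\qquad V=\sum_{k\ge0}G^k1 .$$
Expanding $G^k$ and using monotone convergence gives $\pi(G^k1)\le2^{-k}\|1\|$. Thus $\pi(V)\le2\|1\|$. Also $V=1+GV$ everywhere, so
$$\|P^n(x,\cdot)-\pi\|_V=R_nV(x)\le\epsilon^{-1}r_1^nV(x).$$
This is (8).

Finally, suppose that $\beta_n\le C\theta^n$. Since $\alpha_n\le\beta_n$, the last construction can be run with the norm of Theorem 2.1 and any $\sqrt\theta<r_0<r<r_1<1$. Then $\|1\|=1$, and all constants depend only on $C$, $\theta$ and the chosen rates. □

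For reversible chains the square root disappears, and the rate from a point can be included.

**Theorem 3.2** *If in addition $P$ is reversible with respect to $\pi$, then*
$$\rho_\alpha=\rho_L=\rho_2\qquad\text{and}\qquad\rho_{\rm pt}=\rho_\beta=\rho_V=\max(\rho_2,\rho_s).$$

**Proof:**
We begin with a known spectral argument (cf. Roberts and Rosenthal, 1997, Theorem 2.1; Baxendale, 2005; Bradley, 2019). If $\langle f,(P-\Pi)^{2n}f\rangle=O(r^{2n})$, then the spectral measure of $f$ for $P-\Pi$ is carried by $[-r,r]$. If this holds for a dense set of $f\in L^2(\pi)$, then $\rho_2\le r$.

Taking bounded $f$ and using (1) gives $\rho_2\le\rho_\alpha$. Together with (9) and Theorem 3.1, this proves everything except $\rho_\beta\le\rho_{\rm pt}$.

Let $r>\rho_{\rm pt}$ and $E_k=\{x:d_n(x)\le kr^n\text{ for all }n\}$, so that $\pi(E_k)\to1$. Bounded functions supported in some $E_k$ are dense, and satisfy the estimate above. Hence $\|P-\Pi\|_{L^2}=\rho_2\le r$. Since $0\le d_{n+1}\le Pd_n$,
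$$\|d_{n+1}\|_{L^2}\le r\|d_n\|_{L^2}+\pi(d_n)\le\big(r+\pi(E_k^c)^{1/2}\big)\|d_n\|_{L^2}+kr^n .$$
Thus $\rho_\beta\le r+\pi(E_k^c)^{1/2}$. Let $k\to\infty$ and then $r\downarrow\rho_{\rm pt}$. □

**Remark 3.2** *1. The term $\rho_s$ is needed. Let $P_0$ be the bit-resampling kernel of Remark 2.1, and let $P=pP_0+(1-p)\Pi$ with $0<p<1$. This chain is reversible and uniformly ergodic, with $\rho_2=p/2$ and $\rho_{\rm pt}=\rho_s=p$.*

*2. Without reversibility, $\rho_{\rm pt}$ gives no quantitative upper bound on $\rho_\alpha$ or $\rho_V$. Let $X_t\ge0$ be the waiting time from $t$ until a success, in independent trials with failure probability $\lambda$. Then $P^n(x,\cdot)=\pi$ for $n>x$, so $\rho_{\rm pt}=0$. But the events $\{X_0>n\}$ and $\{X_n>0\}$ have covariance $(1-\lambda)\lambda^{n+1}$, so $\rho_\alpha\ge\lambda$.*

## 4 Convergence rates of hybrid samplers

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be a product of standard Borel spaces. Suppose that $\pi$ has a density with respect to a product $\nu=\nu_1\times\dots\times\nu_k$ of $\sigma$-finite measures.

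**Definition 4.1** *A kernel has updates with densities if it is of the form*
$$P(x,dy)=\sum_{I\subseteq\{1,\dots,k\}}q_I(x,y_I)\,\nu_I(dy_I)\,\delta_{x_{-I}}(dy_{-I}),\qquad q_I\ge0 .$$

This covers Gibbs updates of blocks of coordinates, and Metropolis–Hastings updates of blocks whose proposals have densities. The term $I=\emptyset$ accounts for rejections. The class is closed under mixtures. It is also closed under composition, since by Fubini's theorem an $I$-term followed by a $J$-term is an $(I\cup J)$-term. It thus contains the usual random-scan and deterministic-scan hybrid samplers.

**Theorem 4.1** *Suppose that $\pi P=\pi$ and that $P$ has updates with densities. Then $s_n\le4k\alpha_n$, and*
$$\rho_V=\rho_L\le\min(\rho_2,\sqrt{\rho_\alpha}).$$
*If $P$ is also reversible, then*
$$\rho_{\rm pt}=\rho_\alpha=\rho_\beta=\rho_L=\rho_V=\|P-\Pi\|_{L^2(\pi)}.$$

**Proof:**
Let $U_i=\{u\in\mathcal X_i:\nu_i(\{u\})=0\}$. The $I$-term of $P^n(x,\cdot)$ is absolutely continuous with respect to $\nu$, unless $x_i\in U_i$ for some $i\notin I$. For $\pi$-a.e. $x$, the measure $P^n(x,\cdot)$ is carried by $\{d\pi/d\nu>0\}$, where $\nu$ and $\pi$ are equivalent. Therefore
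$$s_n\le\sum_{i=1}^k\mathbf P(X_{n,i}=X_{0,i}\in U_i).$$

Fix $i$ and a finite partition of $U_i$. Give the cells independent fair signs. Let $f(x)$ be the sign of the cell containing $x_i$, with $f(x)=0$ if $x_i\notin U_i$. By (1), $\mathrm{Cov}(f(X_0),f(X_n))\le4\alpha_n$. Averaging over the signs gives
$$\mathbf P(X_{0,i}\text{ and }X_{n,i}\text{ lie in the same cell})\le4\alpha_n+\sum_{\text{cells }E}\pi(x_i\in E)^2 .$$
The $i$-th marginal of $\pi$ has no atoms in $U_i$, so the last sum can be made arbitrarily small. Hence $s_n\le4k\alpha_n$ and $\rho_s\le\rho_\alpha$. Now apply (9) and Theorems 3.1 and 3.2. □

Comparisons of $L^2$ norms between such reversible samplers are therefore comparisons of their total variation rates from a point. For example, we obtain a quantitative total variation form of the inheritance theorem of Roberts and Rosenthal (1997, Theorem 3.1). Let $P_i$ be the Gibbs update of coordinate $i$.

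**Corollary 4.1** *Let $Q_1,\dots,Q_k$ be $\pi$-reversible and have updates with densities. Suppose that $Q_i$ changes only coordinate $i$, and that $\|Q_i-P_i\|_{L^2(\pi)}\le c<1$. Put $P_G=\frac1k\sum_iP_i$ and $P_H=\frac1k\sum_iQ_i$. Then*
$$(1-c)\big(1-\rho_{\rm pt}(P_G)\big)\le1-\rho_{\rm pt}(P_H)\le(1+c)\big(1-\rho_{\rm pt}(P_G)\big).$$

**Proof:**
By Theorem 4.1 it suffices to prove this for $\rho_2$, where it is due to Qin, Ju and Wang (2023). We recall the argument. Since $Q_iP_i=P_iQ_i=P_i$, we have $-c(I-P_i)\le Q_i-P_i\le c(I-P_i)$ as quadratic forms. Averaging gives
$$(1-c)(I-P_G)\le I-P_H\le(1+c)(I-P_G).$$
This locates the top of the spectrum of $P_H$ on mean-zero functions. Since $P_G\ge0$, it also gives $P_H\ge-cI$, and $c\le1-(1-c)(1-\rho_2(P_G))$. □

## 5 Appendix: Optimality of the square root

On a countable state space $s_n=0$, so Theorem 3.1 gives $\rho_\alpha\le\rho_\beta\le\rho_V=\rho_L\le\sqrt{\rho_\alpha}$. We show that there is no further constraint when $0<\rho_\alpha<1$.

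**Proposition 5.1** *Let $0<a\le b\le v\le\sqrt a<1$. There is a chain on a countable state space with $\rho_\alpha=a$, $\rho_\beta=b$ and $\rho_L=\rho_V=v$.*

**Proof:**
Fix $0<\lambda<1$. We construct two extreme chains and then take products.

*A chain with $(\rho_\alpha,\rho_\beta,\rho_V)=(\lambda^2,\lambda^2,\lambda)$.* Let $(\omega_t)_{t\in\mathbb Z}$ be independent, equal to 0 with probability $\lambda$ and to 1 otherwise. Let $X_t$ be the first $x$ in the list $0,-1,1,-2,2,\dots$ with $\omega_{t+x}=1$. Thus $X_t$ is the offset of the nearest success. For $d\ge1$,
$$\pi(0)=1-\lambda,\qquad\pi(-d)=(1-\lambda)\lambda^{2d-1},\qquad\pi(d)=(1-\lambda)\lambda^{2d}.$$
The sites inspected to find $X_t$ form an interval whose right end is nondecreasing in $t$. Moreover $X_{t+1}$ is determined by $X_t$ and by sites beyond that end. So $(X_t)$ is Markov, and its transitions are as follows.

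- From $0$ it goes to $0$ or $-1$, with probabilities $1-\lambda$ and $\lambda$.
- From $d\ge1$ it goes to $d-1$.
- From $-d\le-1$ it goes to $d-1$, $d$ or $-d-1$, with probabilities $1-\lambda$, $\lambda(1-\lambda)$ and $\lambda^2$.

If $|x|+|y|<n$, the events $\{X_0=x\}$ and $\{X_n=y\}$ involve disjoint sites, and are independent. Hence
$$\beta_n=\sum_{x,y}\big(\pi(x)\pi(y)-\mathbf P(X_0=x,X_n=y)\big)^+\le\sum_{|x|+|y|\ge n}\pi(x)\pi(y)=O(n\lambda^{2n}).$$

Now suppose that $\|P^n-\Pi\|\le Kr^n$ in some lattice norm. Applying the operator to $\mathbf 1_{\{y\}}$ and using monotonicity,
$$|P^n(x,y)-\pi(y)|\;\|\mathbf 1_{\{x\}}\|\le Kr^n\,\|\mathbf 1_{\{y\}}\|.\tag{10}$$
For $j\ge2$ consider the route
$$-n\to-2n\to\dots\to-jn\to(j-1)n\to\dots\to n .$$
On each of its first $j-1$ steps, $P^n(x,y)-\pi(y)\ge(1-\lambda)\lambda^{2n}$. On each of the other $j-1$ steps, $P^n(x,y)-\pi(y)\ge(1-\lambda)^2$. Multiply (10) along the route, so that the intermediate norms cancel. Taking the $(2j-2)$-th root and letting $j\to\infty$ gives $(1-\lambda)^2\lambda^n\le Kr^n$.

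This holds for every $n$, so $\rho_L\ge\lambda$. Since $\rho_L=\rho_V\le\sqrt{\rho_\alpha}\le\sqrt{\rho_\beta}\le\lambda$, the rates are as claimed.

*A chain with $(\rho_\alpha,\rho_\beta,\rho_V)=(\lambda^2,\lambda,\lambda)$.* Put $L(0)=0$ and $L(d)=\lceil\lambda^{-3d^2}\rceil$ for $d\ge1$. Attach to $X_t$ a string $Z_t$ of $L(|X_t|)$ fair signs. At each step every sign is independently kept with probability $\lambda$, and resampled otherwise. The string is then truncated, or extended by fresh signs, to its new length.

Given $\omega$, both $Z_0$ and $Z_n$ are uniform. Their first $\min_{0\le t\le n}L(|X_t|)$ coordinates form independent pairs with correlation $\lambda^n$, and all other coordinates are independent. Let $f$ and $g$ be indicators. Expanding in products of signs shows that the conditional covariance of $f(X_0,Z_0)$ and $g(X_n,Z_n)$ is at most $\lambda^n$ in absolute value. It vanishes unless $\omega_0=\dots=\omega_n=0$, an event of probability $\lambda^{n+1}$. The conditional means are functions of $X_0$ and of $X_n$, so by (1) their covariance is $O(n\lambda^{2n})$. Thus $\rho_\alpha\le\lambda^2$.

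Next let $d=\lceil\sqrt n\rceil$ and $L=L(d)\ge\lambda^{-3n}$. Let $E$ be the event that both strings have length at least $L$ and that $\sum_{i\le L}Z_{0,i}Z_{n,i}\ge L\lambda^n/2$. If the two states were independent, Hoeffding's inequality would bound the probability of $E$ by $\epsilon_n=\exp(-\lambda^{-n}/8)$. For the chain, $E$ has conditional probability at least $1-\epsilon_n$ when $\omega$ vanishes on $[-d,n+d]$. Hence
$$\beta_n\ge\lambda^{n+2d+1}(1-\epsilon_n)-\epsilon_n .$$
So $\lambda\le\rho_\beta\le\rho_V\le\sqrt{\rho_\alpha}\le\lambda$, as claimed.

*Products.* For an independent product of countable chains, each of $\rho_\alpha$, $\rho_\beta$ and $\rho_V=\rho_L$ is the maximum over the factors. Indeed, $\alpha_n$ and $\beta_n$ lie between the maximum and the sum of the coefficients of the factors. (For $\alpha_n$, condition on one factor and use (1) twice.) A lattice norm for the product restricts to one for each factor, which gives the lower bound on $\rho_L$. The product of functions $V$ satisfying (8) for the factors satisfies (8) for the product chain, which gives the upper bound on $\rho_V$.

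Now take the product of the first chain with $\lambda=v$, the second with $\lambda=b$, and a symmetric two-state chain with second eigenvalue $a$. Since $b^2\le v^2\le a$, its rates are $(a,b,v)$. □
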